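# Conditions for a Concave Exit Boundary in Ornstein–Uhlenbeck Trading with Deadlines and Transaction Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the optimal selling price of an Ornstein–Uhlenbeck asset depends on the time left before a deadline. Let $\mu,\theta,\sigma$ be the speed, mean and volatility of the price, $r\ge0$ the discount rate and $c$ the fee. If $r(\theta-c)\ge0$, we prove that the exit boundary has a strictly negative second derivative at every horizon. For $r<\mu$, this condition is also necessary for concavity to hold at every volatility. Concavity persists if $0<r\le\mu/4$ and $0<c-\theta\le\sigma/\sqrt{8\mu}$, which covers zero-mean spreads with moderate fees. Under either condition, the premium from timing the sale is quasi-concave in deadline and price and log-concave in the deadline, and the break-even entry price is concave in the holding window. The premium is jointly log-concave when $r(\theta-c)=0$. The proofs count the sign changes of solutions generated from the value function by the symmetries of the Ornstein–Uhlenbeck equation.

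**JEL Classification:** C61, G11, G13

**MSC2020:** Primary 60G40, 35R35. Secondary 91G20, 35B05.

**Keywords:** spread trading, optimal stopping, free-boundary problem, concavity, zero number

## 1. Introduction

Positions in mean-reverting spreads often carry a maximum holding period. A trader with more time left can insist on a better price, so her take-profit level rises with the remaining time. It is natural to expect each additional day to raise it by less than the day before. Such a statement concerns the second derivative of a free boundary for which no formula is known.

Kitapbayev and Leung (2018) study trading with separate deadlines for entry and exit, and describe the exit boundary by a nonlinear integral equation. They establish that it is monotone and continuous. Their computed boundary for the Ornstein–Uhlenbeck (OU) model appears concave, and they also report numerically that a longer entry deadline has diminishing value. Their theorems do not address curvature in time.

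In this paper, we prove diminishing returns to the exit deadline in the OU model under either of the conditions

- **(A)** $r(\theta-c)\ge0$;
- **(B)** $0<r\le\mu/4$ and $0<c-\theta\le\sigma/\sqrt{8\mu}$.

Condition (A) holds if there is no discounting or if the mean price covers the fee. It includes the long-short examples of Kitapbayev and Leung (2018). Condition (B) lets the fee exceed the mean by up to half a stationary standard deviation.

Under (A) or (B), the exit boundary is strictly concave at all horizons (Theorem 3.7). Moreover, every level curve of the timing premium is concave, and the proportional gain from extra time is nonincreasing (Theorem 3.9). Some condition is needed: for $r<\mu$, the boundary is concave for every volatility exactly when (A) holds (Theorem 3.8). Sections 4 and 5 give the consequences for the short-long and chooser strategies. We do not settle the case $\theta<c$, $r\ge\mu$, and we do not treat state-dependent volatility or the dependence on the entry deadline.

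For perpetual OU trading, the optimal thresholds are constants (Ekström, Lindberg and Tysk, 2011; Leung and Li, 2015). The closest results on curvature concern the American put in the Black–Scholes model. Its boundary is convex without dividends (Ekström, 2004; Chen, Chadam, Jiang and Zheng, 2008), but need not be convex with them (Chen, Cheng and Chadam, 2013). The convexity proofs build on the work of Friedman and Jensen (1977) on the Stefan problem. They rely on translation invariance in the log-price, which mean reversion destroys. We know of no earlier concavity theorem for the finite-horizon OU boundary.

Counting sign changes of parabolic solutions is a classical idea; see Angenent (1988) and Galaktionov (2004). So are the raising and lowering operators of the OU equation. Our contribution is to combine these operators, applied to the unknown value function, into solutions that would have too many sign changes if the boundary had an inflection point.

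## 2. Problem overview

The price follows
$$dX_u=\mu(\theta-X_u)\,du+\sigma\,dB_u,\qquad X_0=x,$$
with $\mu,\sigma>0$. Fix $r,c\ge0$. Throughout, **$t$ denotes the time left**. The value of a long position and its timing premium are
$$V(t,x)=\sup_{0\le\tau\le t}\mathsf E\big[e^{-r\tau}(X_\tau-c)\big],\qquad U(t,x)=V(t,x)-(x-c).$$

We use the following facts from the proof of Theorem 3.1 in Kitapbayev and Leung (2017). That proof also applies when $r=0$, and the fee is absorbed by shifting $X$. The function $V$ is continuous. There is a finite, continuous, nondecreasing function $b$ with
$$b(0)=x^*:=\frac{\mu\theta+rc}{\mu+r},\qquad b(t)>x^*\quad(t>0),$$
such that $\mathcal C:=\{U>0\}=\{t>0,\ x<b(t)\}$. The stopping time
$$\tau=\inf\{u\le t:X_u\ge b(t-u)\}\wedge t \tag{2.1}$$
is optimal. In the notation of Kitapbayev and Leung (2018), $b^{1,L}(u)=b(T'-u)$.

A trader who buys at price $x$ with holding window $t$ expects the profit $U(t,x)-2c$. For $c>0$, we call its root $\gamma^{1}(t)$ the break-even entry price.

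For the proofs, we measure time in units of $1/\mu$ and $X-\theta$ in units of $\sigma/\sqrt{2\mu}$. We keep the letter $r$ for $r/\mu$. Then $dX=-X\,du+\sqrt2\,dB$, and the payoff is $x-K$ with $K=(c-\theta)\sqrt{2\mu}/\sigma$. Put
$$k=1+r,\qquad x^*=\frac{rK}{k},\qquad \beta=-x^*,\qquad H(x)=-k(x-x^*),\qquad \omega(t)=\frac{e^{kt}-1}{k}.$$
Condition (A) becomes $\beta\ge0$. Condition (B) implies $0<K\le1/2$ and $0<x^*\le1/10$.

By Itô's formula, $U(t,x)=\sup_{\tau\le t}\mathsf E\int_0^\tau e^{-ru}H(X_u)\,du$. In $\mathcal C$, the functions $V$ and $U$ are smooth and satisfy
$$\mathcal PV=0,\qquad \mathcal PU=H,\qquad \mathcal PU_x=-k-U_x,\qquad\text{where }\ \mathcal P=\partial_t-\partial_{xx}+x\partial_x+r.$$
We write $W=V_t=U_t$.

## 3. Optimal long-short strategy

We first develop tools that hold for all parameters. We then determine the shape of the exit boundary and of the entry payoff.

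### 3.1. Optimal exit problem

Using (2.1) at neighbouring prices and at shorter horizons gives
$$V_x=\mathsf E\,e^{-k\tau},\qquad 0\le W\le\mathsf E\big[H^+(X_t);\ \tau=t\big]\qquad\text{in }\mathcal C. \tag{3.1}$$
In particular, $U_x<0$ in $\mathcal C$. Since $\tau$ is at most the hitting time of the level $b(t)$, (3.1) shows that $V$ is $C^1$ across the curve $x=b(t)$.

In a time-homogeneous problem with smooth nondegenerate coefficients and a $C^1$ value function, a continuous boundary on which $H<0$ is $C^1$ before maturity (De Angelis and Lamberton, 2024, Proposition 2.7 and Theorem 2.4). Thus $b\in C^1(0,\infty)$.

Higher regularity follows from the usual bootstrap (Schaeffer, 1976). The solution $W$ vanishes on the curve. If $b\in C^{(m+\alpha)/2}$ with $m\ge1$ and $0<\alpha<1$, boundary Schauder estimates (Lieberman, 1996, Chapter IV) put $W$ in the parabolic class $C^{m+\alpha}$ up to the curve. Differentiating $V_x(t,b(t))=1$ gives $k(b-x^*)b'=-W_x(t,b)$, so $b\in C^{(m+1+\alpha)/2}$. Hence $b\in C^\infty(0,\infty)$.

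It follows that $V$ is smooth on $\overline{\mathcal C}$ away from the *corner* $(0,x^*)$. Schauder estimates on cylinders of radius comparable to $1/(1+|x|)$ show that its derivatives grow at most polynomially as $x\to-\infty$, uniformly for bounded $t$. For $x<x^*$,
$$W(0,x)=H(x),\qquad W_t(0,x)=-kH(x)-k\beta. \tag{3.2}$$
By (3.1), $W$ and $V_x$ are also continuous at the corner. The strong maximum principle and Hopf's lemma give $W>0$ in $\mathcal C$ and $b'>0$.

Define the positive functions
$$z=b-x^*,\qquad v=b',\qquad p=zv,\qquad q=kp,\qquad R=z/v.$$
They satisfy
$$r(b-K)=rz+\beta,\qquad R'=1-\frac{zv'}{v^2},\qquad \frac{p'}p=\frac{2-R'}R. \tag{3.3}$$
Differentiating $V_x=1$ and $W=0$ along the curve and using the equation, we find at $x=b(t)$
$$
\begin{aligned}
V_{xx}&=kz, & V_{xxx}&=k-kz(v-b),\\
W_x&=-q, & W_t&=qv,\\
W_{xx}&=q(v-b), & W_{tx}&=-q'-qv(v-b),\\
W_{xxx}&=-q'-q(v-b)^2-kq.
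\end{aligned}\tag{3.4}
$$

We use the maximum principle in the following form. Let $Y$ be continuous and of polynomial growth on $\overline{\mathcal C}\cap\{t\le t_0\}$. If $\mathcal PY\ge0$ inside, and $Y\ge0$ on the initial line and on the curve, then $Y\ge0$. In particular, $Y_x\le0$ at any point of the curve where $Y=0$.

**Lemma 3.1.** *We have $W\ge e^{-kt}H-k\beta^+t$. Near the corner, $V_{xx}$ and $W_x$ are bounded and $W_t$ is bounded below.*

*Proof.* Since $\mathcal P(e^{-kt}H)=k\beta e^{-kt}$, the first claim follows from the maximum principle. It implies that the supersolution
$$W(t+\varepsilon,x)-e^{-k\varepsilon}W(t,x)+k\beta^+\varepsilon$$
has nonnegative initial and boundary values. It is therefore nonnegative, and letting $\varepsilon\downarrow0$ gives $W_t\ge-kW-k\beta^+$.

The function $V_{xx}=W+xV_x+rV$ is locally bounded by (3.1). Since $\tau$ increases with $t$, (3.1) also gives $W_x\le0$.

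For a lower bound, consider the solution $G=W+kV+|\beta|e^tV_x$. On the curve, $e^{rt}G$ equals $\phi(t)=ke^{rt}(b-K)+|\beta|e^{kt}$, and on the initial line it equals $\phi(0)$. Hence $e^{rt}G(t,x)=\mathsf E\,\phi(t-\tau)$. By (3.3), $\phi$ is increasing, while $\tau$ decreases with $x$. Thus $G_x\ge0$, which gives $W_x\ge-k-|\beta|e^tV_{xx}$. ∎

The operators $\partial_t$, $e^t\partial_x$ and $e^{-t}(x-\partial_x)$ preserve solutions of $\mathcal PZ=0$. Consequently, every linear combination $Z$ of
$$V,\ \ e^tV_x,\ \ e^{2t}V_{xx},\ \ W,\ \ W_t,\ \ e^tW_x,\ \ e^{2t}W_{xx},\ \ e^{-t}(xW-W_x),\ \ e^{-rt},\ \ xe^{-kt}$$
is a solution in $\mathcal C$. We denote its boundary data by
$$d(t)=Z(t,b(t)),\qquad n(t)=-Z_x(t,b(t)).$$
Call $Z$ *admissible up to $t_0$* if

- $Z$ is bounded below near the corner;
- $d\ge0$ on $(0,t_0]$;
- $Z(0,\cdot)$ is nondecreasing on $(-\infty,x^*)$.

**Lemma 3.2.** *Let $Z$ be admissible up to $t_0$.*

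*(i) If $0<t\le t_0$, $x_1<b(t)$ and $Z(t,x_1)<0$, then $Z(t,x)\le0$ for all $x<x_1$.*

*(ii) If $d(t_0)=d'(t_0)=n(t_0)=0$, then $n'(t_0)\le0$.*

*Proof.* (i) Start $X$ at $x_1$, and stop the local martingale $e^{-ru}Z(t-u,X_u)$ when it reaches zero or when $u=t$. Since $d\ge0$, the path cannot reach the curve earlier. The stopped process is nonpositive and is bounded below by a polynomial in $|X_u|$, so it is uniformly integrable. Its terminal value is therefore negative with positive probability.

Also, $X_t\ne x^*$ almost surely. Hence some continuous path joins $(t,x_1)$ to a point $(0,x_2)$ with $x_2<x^*$, and $Z<0$ along all of it. The region to the left of this path stays away from the corner. On its initial line, $Z\le0$ by monotonicity. The maximum principle gives $Z\le0$ throughout the region.

(ii) The function $\widetilde Z(t,y)=Z(t,b(t)-y)$ satisfies
$$\widetilde Z_t=\widetilde Z_{yy}+(b-v-y)\widetilde Z_y-r\widetilde Z.$$
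At $(t_0,0)$ this gives $\widetilde Z_{yy}=0$ and $\widetilde Z_{yyy}=\widetilde Z_{ty}=n'(t_0)$. By Taylor's formula,
$$\widetilde Z(t_0-\varepsilon^2,\varepsilon y)=\varepsilon^3n'(t_0)\,(y^3/6-y)+O(\varepsilon^4).$$
If $n'(t_0)>0$, then for small $\varepsilon$ this is negative at $y=1$ and positive at $y=3$, contrary to (i). ∎

From now on, whenever $t_0$ is fixed, we write $s=t-t_0$, and a subscript $0$ denotes the value at $t_0$. All boundary data are read from (3.4), and all initial data from (3.2).

**Lemma 3.3.** *(i) For every $t>0$ and $w\in\mathbb R$, the function $(U_{tt}+2wU_{tx}+w^2U_{xx})^+/W$ is nondecreasing in $x<b(t)$.*

*(ii) We have $v'\le v$ and $R(0+)=0$.*

*Proof.* For $\lambda\ge0$, take
$$Z=W_t+2we^sW_x+w^2e^{2s}V_{xx}-\lambda W.$$
Its initial slope is $k(k+\lambda)>0$. With $\eta=v'/v$, its boundary data are
$$d=kz(v-we^s)^2,\qquad n=q(\eta-\lambda)+k(v^2-w^2e^{2s})+(v-b)d.$$
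Thus $Z$ is admissible. Applying Lemma 3.2(i) at $t_0$ for every $\lambda\ge0$ proves (i).

If $\eta_0\ge0$, choose $w=v_0$ and $\lambda=\eta_0$. Lemma 3.2(ii) gives $q\eta'+2kv^2(\eta-1)\le0$ at $t_0$, that is, $(z^2(\eta-1))'\le0$.

Suppose that $\eta(t_1)>1$. Then $z^2(\eta-1)\ge\delta>0$ on all of $(0,t_1]$, so $v'\ge\delta z'/z^2$ there. Integrating gives $v(t_1)\ge\delta(1/z(t)-1/z(t_1))$, which is impossible as $t\downarrow0$. Hence $v'\le v$. Therefore $v$ is bounded away from zero near $t=0$, and $R\to0$. ∎

### 3.2. Shape of the exit boundary

The next proposition is the obstruction to an inflection point.

**Proposition 3.4.** *There is no $t_0>0$ such that $v'(t_0)=0$, $v_0+rz_0+\beta>0$ and*
$$p(t)+v_0^2\,\omega(t_0-t)\ge p_0\qquad\text{for }0<t\le t_0. \tag{3.5}$$

*Proof.* Given such a $t_0$, put $\lambda=2v_0+rz_0+\beta>v_0$ and
$$Z=-e^sW_x-(q_0+v_0^2)e^sV_x+v_0^2e^{-rs}-\lambda W.$$
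This solution is bounded near the corner and has initial slope $k\lambda>0$. Its boundary data are
$$d=ke^s\big[p-p_0+v_0^2\,\omega(-s)\big],\qquad \frac nq=e^s\Big[v-b+\frac{q_0+v_0^2}{v}\Big]-\lambda.$$
By (3.5), $Z$ is admissible. Since $p'(t_0)=v_0^2$, we have $d(t_0)=d'(t_0)=0$. Finally, $n(t_0)=0$ and $(n/q)'(t_0)=\lambda-v_0>0$. This contradicts Lemma 3.2(ii). ∎

To verify (3.5), we must show that $p$ cannot have been too small before $t_0$. The estimates differ under (A) and (B). Both start from the function $Q=3U-(x-x^*)U_x$, which vanishes on the initial line and on the curve. Substituting $U_{xx}=W+xU_x+rU-H$ gives
$$\mathcal PQ+2Q=2W+2(k+2)U-\beta U_x,\qquad Q_x(t,b(t))=-kz^2. \tag{3.6}$$

**Proposition 3.5.** *Under (A), $p'<2p$ on $(0,\infty)$, and $v'<0$ near $t=0$.*

*Proof.* We begin with two first-order bounds. By (3.6), the function $Y=e^{2t}Q-(e^{2t}-1)W$ satisfies
$$\mathcal PY=e^{2t}\big(2(k+2)U-\beta U_x\big)\ge0.$$
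It has zero initial and boundary values. Hence $Y_x\le0$ on the curve, which says that
$$A(t):=e^{2t}(1-R(t))\le1. \tag{3.7}$$

Next, fix $t_0$ and put $\rho=r(b_0-K)=rz_0+\beta\ge0$. The function $Y=k(b_0-K-V)+\rho U_x$ satisfies $\mathcal PY=-\rho U_x\ge0$. It has nonnegative data up to $t_0$ and vanishes at $(t_0,b_0)$. Thus $\rho z_0\le1$. Since $b\le z$ and $t_0$ is arbitrary,
$$\beta b\le1. \tag{3.8}$$

By (3.3), $A'=e^{2t}R\,(p'/p-2)$. Suppose that $A'(t_1)\ge0$ for some $t_1>0$. We have $A\le1=A(0+)$ by (3.7) and Lemma 3.3(ii), so $A$ attains its minimum over $(0,t_1]$ at some $t_0>0$. At this point $A'=0$ and $A''\ge0$, even if $t_0=t_1$. Equivalently,
$$p'/p=2,\qquad (p'/p)'\ge0\qquad\text{at }t_0.$$

Put $\lambda=2R_0+k+\beta b_0/2$ and
$$Z=e^{2s}W_{xx}-(1-R_0)W_t+\frac\beta2\big[3e^sW_x+e^{-s}(xW-W_x)\big]-\lambda W.$$
We check that $Z$ is admissible. After substituting $W_{xx}=W_t+xW_x+rW$, the coefficient of $W_t$ is $e^{-2t_0}(e^{2t}-A_0)\ge0$. So $Z$ is bounded below near the corner. On the curve,
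$$\frac dq=ve^{-2t_0}(A-A_0)+\frac\beta2e^{-s}(e^s-1)^2(2e^s+1)\ge0.$$
For $x<x^*$ we have $(xH)'\ge k\beta$, and therefore
$$\frac{Z_x(0,x)}k\ge-k(1-R_0)+\frac{\beta^2}2+\lambda=(k+2)R_0+\frac{\beta z_0}2>0.$$

The function $d$ vanishes at $t_0$ together with its derivative. Moreover,
$$\frac nq=(e^{2s}-1+R_0)\frac{p'}p+ke^{2s}+(v-b)\frac dq+\frac\beta2e^{-s}b-\lambda.$$
This vanishes at $t_0$, where its derivative is
$$4+R_0\,(p'/p)'+2k+\frac\beta2(v_0-b_0).$$
By (3.8) this is positive, contradicting Lemma 3.2(ii). Hence $p'<2p$.

Finally, $zv'=p'-v^2<v^2(2R-1)$, which is negative near $t=0$. ∎

**Proposition 3.6.** *Under (B), we have*
$$p\ge0.4-kz^2/2,\qquad v+rz+\beta>0, \tag{3.9}$$
*and $v'<0$ near $t=0$. If $b$ is concave on $[0,t_0]$, then*
$$p\le\max\{0.5+0.05z,\ 0.1z\}\qquad\text{on }(0,t_0]. \tag{3.10}$$

*Proof.* **1. Lower bounds.** Here $\beta<0$. Lemma 3.1 gives $\mathcal P(\omega W-U)=e^{kt}W-H\ge0$, so $U\le\omega W$. By (3.6),
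$$\mathcal P\big[e^{2t}(2\omega W-Q)\big]=e^{2t}\big[2(k+2)(\omega W-U)+\beta U_x\big]\ge0.$$
The maximum principle yields $R\le2\omega$. Equivalently, $kz^2/(1-e^{-kt})$ is nondecreasing.

By Brownian scaling, as $\varepsilon\downarrow0$,
$$\varepsilon^{-3}U(\varepsilon^2,x^*+\varepsilon y)\to k\sup_{\tau\le1}\mathsf E\int_0^\tau-(y+\sqrt2B_u)\,du.$$
The limit is positive exactly when $y<0.903\ldots$; this is $\sqrt2$ times the constant $0.638\ldots$ of Lamberton and Villeneuve (2003). Thus $\liminf_{t\downarrow0}z^2/t\ge0.8$, and so $kz^2\ge0.8(1-e^{-kt})$ for all $t$. It follows that
$$p\ge\frac{z^2}{2\omega}\ge0.4e^{-kt}\ge0.4-\frac{kz^2}2.$$
In particular, $v\to\infty$ as $t\downarrow0$.

If $z\ge K/k$, then $rz+\beta\ge0$. Otherwise $z<1/2$ and $kz^2/2<1/8$, so $v>0.55>x^*$. This proves (3.9).

**2. Small times.** Fix $t_0$ and take
$$Z=e^{2s}V_{xx}-(k+2)V+2xe^{-ks}-x^*e^sV_x-\frac{(2k+1)x^*}{r}e^{-rs}+(R_0-1)W.$$
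It is bounded near the corner, and its initial slope is $k(2\omega(t_0)-R_0)\ge0$. We have $d=z\psi(s)+x^*\chi(s)$, where
$$\psi=ke^{2s}+2e^{-ks}-k-2,\qquad \chi=\frac{k+2}r+2e^{-ks}-e^s-\frac{2k+1}re^{-rs}.$$
Both functions have a double zero at $s=0$. The function $\psi$ is convex, and
$$\chi'=-e^{-rs}\big(2ke^{-s}+e^{ks}-2k-1\big)\le0\qquad(s\le0).$$
Hence $d\ge0$ and $Z$ is admissible. Also,
$$\frac nq=-\frac\psi q+e^{2s}(1-R)+\frac{x^*(e^s-e^{2s})}v+R_0-1.$$
Lemma 3.2(ii) gives $R'\ge2-2R-x^*/v$. Thus $R'>1$ near $t=0$, and $v'<0$ there by (3.3).

**3. Upper bound.** Let $t_1\le t_0$ and $v_1=v(t_1)$. If $v_1<x^*$, then $p\le0.1z$ at $t_1$. Otherwise, let $L$ be the tangent line to $b$ at $t_1$, and put
$$Y=k(L(t)-K-V)+(v_1-x^*)U_x-W.$$
Since $L\ge b\ge x^*$ on $[0,t_1]$, the data of $Y$ are nonnegative and $r(L-K)\ge-x^*$. Hence $\mathcal PY\ge-(v_1-x^*)U_x\ge0$. As $Y(t_1,b(t_1))=0$, the maximum principle gives $2p\le1+x^*z$ at $t_1$. ∎

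We can now prove the main theorem.

**Theorem 3.7.** *Under (A) or (B), the optimal exit boundary satisfies $b'(t)>0$ and $b''(t)<0$ for every $t>0$.*

*Proof.* By Propositions 3.5 and 3.6, $v'<0$ near zero. Suppose that $v'$ has a first zero $t_0$. Under either condition, $v_0+rz_0+\beta>0$. By Proposition 3.4, it suffices to prove (3.5).

Fix $t<t_0$ and put $u=t_0-t$. Unless another time is indicated, $z,v,p$ denote the values at $t$. Concavity on $[0,t_0]$ gives $v\ge v_0$ and $z+uv_0\le z_0\le z+uv$. Therefore
$$p+v_0^2u-p_0\ge(v-v_0)(z-uv_0). \tag{3.11}$$

**Condition (A).** We use only concavity, $v'(t_0)=0$ and $p'\le2p$. These properties and (3.5) are unchanged when $z(\cdot)$ is multiplied by a positive constant, so we may assume that $v_0=1$. Since $\omega(u)\ge e^u-1$, it is enough to show that
$$\Delta:=p+e^u-1-z_0\ge0.$$

If $v\le2z$, the right side of (3.11) is at least $-2z(u-z)^+\ge-u^2/2$. Hence $\Delta\ge0$.

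If $v>2z$, put $a=\sqrt{p-z^2}>z$. The function $p(\cdot)-z(\cdot)^2$ is nonincreasing, so $p(\cdot)\le a^2+z(\cdot)^2$ after $t$. Let $t_1$ be the earlier of $t_0$ and the time at which $z(\cdot)$ reaches $a$. On $[t,t_1]$ we have $(z^2)'\le4a^2$, and thus
$$z(t_1)\le\frac a2+\frac{z(t_1)^2}{2a}\le\frac a2+\frac{z^2}{2a}+2a(t_1-t).$$
If $t_1<t_0$, then $1\le v(\cdot)\le v(t_1)\le2a$ on $[t_1,t_0]$. If $t_1=t_0$, then $1=p'(t_0)\le2z_0\le2a$. In both cases $a\ge1/2$ and $z_0\le a/2+z^2+2au$. Consequently,
$$\Delta\ge a^2-(2u+\tfrac12)a+e^u-1.$$
For $u\le1/4$, the right side increases in $a\ge1/2$, so it is at least $e^u-1-u\ge0$. For $u\ge1/4$, it is at least
$$e^u-1-(u+\tfrac14)^2\ge\frac{1+(u-1)^3}6-\frac1{16}>0.$$

**Condition (B).** Suppose that $p+v_0^2\omega(u)<p_0$. Then (3.11) forces $z<uv_0$, and hence $z<z_0/2$. Put $\xi=v_0^2u$ and $\bar p=\sup_{(0,t_0]}p(\cdot)$. From (3.9) and $\omega(u)\ge u+ku^2/2$, we get
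$$0.4+\xi<p_0\le\bar p.$$
Multiplying $z_0^2\le z^2+2\bar pu$ by $v_0^2$ gives $p_0^2\le\xi^2+2\bar p\,\xi$. Together these inequalities yield
$$0.08<\xi(\bar p-0.4)<(\bar p-0.4)^2,$$
so $\bar p>0.68$.

By (3.10), it follows that $z_0>3.6$ and $\bar p\le0.2z_0$. Then $\frac34z_0^2\le2\bar pu$ gives $z_0\le0.54u$. Finally,
$$e^u-1\le\omega(u)<\frac{p_0}{v_0^2}=\frac{z_0^2}{p_0}<2.5z_0^2<u^2.$$
This is impossible, because $e^u-1\ge u+u^2/2+u^3/6\ge u^2$. ∎

Under the assumptions of Theorem 3.7, values of $b$ on a time grid enclose the boundary between the nodes: each chord lies below it, and the extensions of the neighbouring chords lie above it. The next theorem shows that concavity cannot be taken for granted.

**Theorem 3.8.** *In the original units, let $0<r<\mu$ and $\theta<c$. Then $b$ is not concave for any sufficiently small $\sigma>0$. Consequently, for $0\le r<\mu$, the boundary is concave for every $\sigma>0$ if and only if $r(\theta-c)\ge0$.*

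*Proof.* Normalize $\mu=1$ and $\theta=0$, but leave $\sigma$ free. Then $K>0$ and $0<r<1$. The premium without noise is
$$U^0(t,x)=\max_{0\le u\le t}\big[K(1-e^{-ru})-x(1-e^{-ku})\big].$$
The noise is additive, so $U^0\le U^\sigma\le U^0+C\sigma$ on bounded time intervals. In particular, the boundary $b_\sigma$ dominates
$$\varphi(t)=K\frac{1-e^{-rt}}{1-e^{-kt}}=x^*\Big(1+\frac t2+\frac{1-r}{12}t^2+O(t^3)\Big).$$
The function $\varphi$ is increasing and strictly convex on some interval $[0,t_1]$. Let $O$ be the open region between its graph and its chord over this interval. Then $U^0=0$ on $O$.

If $b_\sigma$ is concave, it lies above the chord, and so
$$U^\sigma_t-\tfrac12\sigma^2U^\sigma_{xx}+xU^\sigma_x+rU^\sigma=H\qquad\text{in }O.$$
If this held along a sequence $\sigma\downarrow0$, passing to the limit in distributions would give $H=0$ in $O$. But $H<0$ there. The last assertion now follows from Theorem 3.7. ∎

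### 3.3. Shape of the entry payoff

The premium itself need not be concave in $t$: at a price $x>x^*$, it is zero until $b(t)$ passes $x$. Diminishing returns hold instead for its level curves and its logarithm.

**Theorem 3.9.** *Assume (A) or (B).*

*(i) Every set $\{(t,x):U(t,x)>a\}$ with $a\ge0$ is convex. In particular, for $c>0$, the break-even entry price $\gamma^1(t)$ is increasing and concave.*

*(ii) The proportional marginal value of time $U_t/U$ is nonincreasing in $t$ on $\mathcal C$.*

*(iii) If $r(\theta-c)=0$, then $\log U$ is jointly concave on $\mathcal C$.*

*Proof.* Fix $t$, and put $\ell=\log U$, $g=\ell_t>0$ and $\kappa=\ell_t+w\ell_x$. Define
$$F(x,w)=\frac{\ell_{tt}+2w\ell_{tx}+w^2\ell_{xx}}g=\frac{U_{tt}+2wU_{tx}+w^2U_{xx}}W-\frac{\kappa^2}g.$$
Then $F_w=2\kappa_x/g$. Lemma 3.3(i) shows that
$$F_x+\kappa F_w\ge\frac{\kappa^2g_x}{g^2}\qquad\text{wherever }F>0. \tag{3.12}$$

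Near the curve, $U$ is the product of $y^2$ and a smooth positive function, where $y=b(t)-x$. Hence, uniformly in $w$,
$$gF=-\frac{2(v-w)^2}{y^2}+\frac{2b''}y+O\big(1+(v-w)^2\big).$$
By Theorem 3.7, $F<0$ for all $w$ when $y$ is small. In each part we show that a positive value of $F$ would persist up to the curve, which is impossible.

(i) Let $w_*(x)=-\ell_t/\ell_x>0$. Along $w=w_*$ we have $\kappa=0$ and $w_*'=\kappa_x/|\ell_x|$, so $F_ww_*'\ge0$. By (3.12), $F(x,w_*(x))$ is nondecreasing wherever it is positive. It is therefore never positive.

As $x$ increases to $b(t)$, $U$ decreases strictly from $\infty$ to $0$. So for $a>0$, the equation $U(t,\gamma(t))=a$ defines a smooth curve on $(0,\infty)$. It satisfies $\gamma'=w_*>0$ and $\gamma''=w_*F(\gamma,w_*)\le0$. The case $a=0$ is Theorem 3.7.

(ii) Let $M(x)=\max_{0\le w\le w_*(x)}F(x,w)$, and suppose that $M(x)>0$. By (i), any maximizer $w$ is smaller than $w_*(x)$. There are two cases.

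- If $w>0$, then $F_w=0$ and $F_{ww}\le0$. Thus $g_x=-w\ell_{xx}\ge0$, and (3.12) gives $F_x\ge0$.
- If $w=0$, then $\kappa=g$ and $F_w=2g_x/g\le0$. Now (3.12) gives $F_x\ge-g_x\ge0$.

The continuous function $M$ thus has a nonnegative lower right derivative wherever it is positive. It would remain positive up to the curve. Hence $M\le0$, and in particular $\ell_{tt}\le0$.

(iii) We may take $K=0$, since $U$ does not depend on $K$ when $r=0$. For $\lambda>0$, the solution $Z=W-\lambda(V-xe^{-ks})$ has $d=\lambda b\,(e^{-ks}-1)\ge0$. Its initial value on $x<0$ is a multiple of $x$. So either $Z$ is admissible, or $Z\ge0$ by the maximum principle. In both cases the conclusion of Lemma 3.2(i) holds for $Z(t_0,\cdot)=W-\lambda U$. As $\lambda$ and $t_0$ are arbitrary, $g=W/U$ is nondecreasing in $x$.

If $F(x_1,w_1)>0$, solve the linear equation $w'=\ell_t+w\ell_x$ on $[x_1,b(t))$ with $w(x_1)=w_1$. By (3.12), $F(x,w(x))$ stays positive up to the curve. Thus $F\le0$ everywhere, and $\ell$ is concave on the convex set $\mathcal C$. ∎

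## 4. Optimal short-long strategy

Closing a short position in $X$ is the same problem as closing a long position in $-X$, which is an OU process with mean $-\theta$. Let $b^{2}(t)$ be the optimal buy-back price and $\gamma^2(t)$ the break-even price for opening a short position. Theorems 3.7–3.9 give the following result, stated in the original units.

**Theorem 4.1.** *Suppose that $r(\theta+c)\le0$, or that $0<r\le\mu/4$ and $0<\theta+c\le\sigma/\sqrt{8\mu}$. Then $b^2$ is decreasing and strictly convex, and for $c>0$, $\gamma^2$ is decreasing and convex. For $0\le r<\mu$, the boundary $b^2$ is convex for every $\sigma>0$ if and only if $r(\theta+c)\le0$.*

Discounting therefore treats the two directions differently. If $0<r<\mu$ and $\theta\ge c>0$, the selling boundary is concave at every volatility, whereas the buy-back boundary fails to be convex at low volatility. The numerical parameters of Kitapbayev and Leung (2018) satisfy (A), but not the sufficient conditions of Theorem 4.1.

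## 5. Chooser strategy

A trader who may open either position has no profitable entry exactly when $\gamma^1(t)\le x\le\gamma^2(t)$. Combining the two preceding sections describes how this band closes as the holding window grows.

**Theorem 5.1.** *Let $c>0$. Suppose that $r=0$, or that $r\le\mu/4$ and $|\theta|+c\le\sigma/\sqrt{8\mu}$. Then the width $(\gamma^2(t)-\gamma^1(t))^+$ of the unprofitable band is nonincreasing and convex in $t$.*

*Proof.* The assumptions imply those of Theorems 3.9 and 4.1. Hence $\gamma^2-\gamma^1$ is decreasing and convex, and its positive part is nonincreasing and convex. ∎
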